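# The Cost of Exact Graph Structure Estimation with Arbitrary Degree Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding the most likely subgraph of an $n$-node simple graph, given integer edge weights of magnitude at most $W$ and an arbitrary prior on the degree of each node. Trying every degree sequence takes $n^{O(n)}$ time. We give a deterministic algorithm that takes $(W\log n)^{O(n)}$ time and polynomial space, whatever the priors are. In particular, Lovász's general factor problem can be solved in time $2^{O(n\log\log n)}$. We also prove that $\min(W,n)^{\Omega(n)}$ time is necessary under the Exponential Time Hypothesis, even for bipartite graphs with Gaussian priors on one side and log-convex priors on the other. Under this hypothesis, the cost of exact estimation is therefore $2^{\Theta(n\log\min(W,n))}$ whenever $W\ge\log n$.

## 1 Introduction

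Huang and Jebara [9] estimate a graph from two kinds of evidence: a weight for each candidate edge and a prior on the degree of each node. For log-concave priors, they reduce *maximum a posteriori* (MAP) estimation to one maximum weight b-matching. They leave exact inference under other priors as an open problem. The excluded priors include power laws and multimodal distributions.

Polynomial time cannot be expected in general. Without edge weights, the problem is degree sequence optimization, which is NP-hard [5]. If each prior also just lists the permitted degrees, it is the general factor problem of Lovász [15], which is still NP-hard.

Previous efforts have mostly identified tractable cases. These include lists that never skip two consecutive degrees, first without weights [3] and later with them [6, 12, 19]. They also include unweighted instances in which all priors are log-convex [17].

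For unrestricted priors supported on $\{0,\dots,b\}$, one can solve a b-matching for each of the $(b+1)^n$ degree sequences. Marx, Sankar and Schepper [16] solve the general factor problem in time $(b+1)^{\mathrm{tw}}n^{O(1)}$ on graphs of treewidth $\mathrm{tw}$, and prove that this base is optimal under the Strong Exponential Time Hypothesis. On dense graphs both bounds become $n^{\Theta(n)}$. We know of no better earlier bound, even for the general factor problem.

This article shows that the cost is governed mainly by the precision of the edge weights. We give an algorithm with running time $(W\log b)^{O(n)}$ (Theorem 2). We also give a lower bound of $\min(W,b)^{\Omega(n)}$ under the Exponential Time Hypothesis, or ETH (Theorem 3). Table 1 lists the consequences when degrees are unrestricted.

*Table 1. Time for exact MAP estimation with arbitrary degree priors, up to factors polynomial in the input length.*

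| Weight bound | Algorithm | Lower bound under ETH |
|---|---|---|
| large constant | $2^{O(n\log\log n)}$ | $2^{\Omega(n)}$ |
| $\log n\le W\le n$ | $2^{O(n\log W)}$ | $2^{\Omega(n\log W)}$ |
| $W\ge n$ | $2^{O(n\log n)}$, by enumeration | $2^{\Omega(n\log n)}$ |

A dynamic program spends $\log b$ bits per node recording how that node's degree is divided among parts of the graph. We prove that some optimal subgraph divides its degrees in a way that has a much shorter description. Edges that are forced can be read off from a few bits of dual prices. Edges that are not forced provide enough freedom to move the remaining counts to round numbers.

Several ingredients are borrowed. Lemma 1 adapts the sampling argument used in low-dimensional linear programming [2, 7]. Lemma 2 combines known ideas on counting score vectors [11] and spanning trees [13]. The recursion follows the pattern of Gurevich and Shelah [8]. In the lower bound, the idea of guessing a multiset and searching over its orderings comes from Cygan et al. [4]. The grouping of constraints and their compression by detecting families follow Bonamy et al. [1].

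### 1.1 Outline

Section 2 develops the algorithm and analyzes its cost. Section 3 proves the lower bound, and Section 4 discusses the gap that remains. Three auxiliary lemmas are proved in Appendix A.

## 2 MAP Edge Estimation with Arbitrary Priors

Let $G=(V,E)$ be a simple graph on $n$ nodes, not necessarily bipartite. The model of [9] gives $F\subseteq E$ a probability proportional to $\exp\Phi(F)$, where

$$\Phi(F)=\sum_{e\in F}w_e+\sum_{v\in V}\psi_v(\deg_F v).\tag{1}$$

The weights are integers with $|w_e|\le W$, where $W\ge1$. Each potential $\psi_v$ is an arbitrary table of values in $\mathbb Q\cup\{-\infty\}$. We assume $\psi_v(k)=-\infty$ for $k>b$, where $2\le b\le n$; one may always take $b=n$.

Logarithms are to base 2, and $\lambda=\lceil\log(b+1)\rceil$. The notation $O^*$ hides factors polynomial in the input length.

We use three standard facts [18]. A maximum weight subgraph with prescribed degrees can be found in polynomial time. Network flow polytopes with integer data are integral. Feasible bounded linear programs satisfy strong duality.

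### 2.1 Encoding as independent subproblems

A *plan* consists of:

- a partition $E=E_0\cup\dots\cup E_8$ in which each of $E_1,\dots,E_8$ has at most $3n/4$ endpoints;
- for each node $v$, a *home* among $E_1,\dots,E_8$;
- a number $z_{v,i}\in\{0,\dots,b\}$ for each node $v$ and each class $E_i$ other than its home.

A subgraph $F$ *follows* the plan if $\deg_{F\cap E_i}v=z_{v,i}$ for all these pairs.

Among the subgraphs that follow a plan, maximizing (1) separates into nine independent problems. In its home class, $v$ has the potential $k\mapsto\psi_v(k+\sum_i z_{v,i})$. In every other class its degree is prescribed. The problem on $E_0$ is a b-matching. After isolated nodes are evaluated and removed, the other eight are instances of (1) on at most $3n/4$ nodes, with the same bounds $W$ and $b$.

Our goal is to show that some optimal subgraph follows a plan with a short description. We write an integer $t$ using $O(\log(2+|t|))$ bits in a prefix-free code. Call a vector $t$ of $O(n)$ integers *small* if $\sum_i|t_i|=O(n)$. A small vector costs $O(n)$ bits and satisfies $\prod_i(1+|t_i|)\le2^{O(n)}$.

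We need three lemmas, whose proofs are deferred to Appendix A. The first transfers bipartite duality to general graphs.

**Lemma 1.** *Give each edge $e$ of a simple graph on at most $n$ nodes a closed interval $I_e$ with integer or infinite endpoints. Suppose that, for every orientation, there are real vectors $\alpha,\beta$ such that $\alpha_u+\beta_v\in I_e$ whenever $e$ is directed from $u$ to $v$. Then there are prices $y_v\in\frac12\mathbb Z$ with $y_u+y_v\in I_{uv}$ for all but at most $4n$ edges.*

**Lemma 2.** *The subgraphs of a simple graph $X$ on $N$ nodes have at least $3^{-N}\prod_v(1+\deg_Xv)$ distinct degree vectors.*

**Lemma 3.** *Let $B\subseteq\prod_{i=1}^N[-a_i,a_i]$ be a compact convex set of positive volume, where all $a_i\ge1$. There are integers $m_i$ and $k_i$, with $0\le k_i\le\log(2a_i)$, such that $(m_i2^{k_i})_i$ is within distance 1 of $B$ in the maximum norm and*

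$$\prod_i(1+|m_i|)\le16^N\,\frac{\prod_i a_i}{\operatorname{vol}B}.$$

### 2.2 Splitting an unweighted graph

For a vector $x$ indexed by edges, let $x(v,S)$ be its sum over the edges from $v$ to the node set $S$. We identify subgraphs with their indicator vectors.

**Lemma 4.** *Let $H$ be a simple graph on a set $U$ of at most $n$ nodes. Let $d$ be the degree vector of a subgraph of $H$, with entries at most $b$. There exist a partition $U=U_1\cup U_2\cup U_3$ into blocks of size at most $\lceil n/3\rceil$, a map $h:U\to\{1,2,3\}$, and a subgraph $F$ with degree vector $d$, with the following property.*

*A fixed polynomial-time procedure computes the partition, the map $h$, and all numbers $F(v,U_j)$ with $j\ne h(v)$ from $H$ and a string of $O(n\log\lambda)$ bits.*

The procedure is not given $d$.

*Proof.* **Step 1: prices for a most flexible solution.** For $x\in\{0,\frac12,1\}^{E(H)}$, let $D(x)$ be the set of edges of value $\frac12$. Call $x$ a *half-solution* if $x(v,U)=d_v$ for all $v$ and every component of $(U,D(x))$ has an even number of edges. Every subgraph with degree vector $d$ is a half-solution.

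Choose a half-solution $x$ for which $D=D(x)$ is as large as possible. All degrees in $D$ are at most $2b$. Let $T$ consist of a spanning tree of each component of $D$.

Fix any orientation of $H$. Suppose that $x'\in\{0,\frac12,1\}^{E(H)}$ equals $\frac12$ on $T$ and has the same weighted in-degrees and out-degrees as $x$. We claim that $x'$ is a half-solution.

Let $Q$ be the node set of a component of $(U,D(x'))$. It is a union of components of $(U,D)$. Hence $x$ has integer total on the edges inside $Q$, and both $x$ and $x'$ are integral on the edges with exactly one endpoint in $Q$. Summing out-degrees over $Q$ shows that $x'$ also has integer total inside $Q$. So $Q$ contains an even number of edges of $D(x')$, proving the claim.

It follows that, on $E(H)\setminus T$, the vector $2x$ maximizes $-\sum_e|X_e-1|$ among all vectors $X$ with entries in $\{0,1,2\}$ and the same in-degrees and out-degrees. This is a transportation problem with concave piecewise linear profits and integer breakpoints, so its linear relaxation has the same optimum.

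Duality gives $\alpha,\beta$ such that, for each of these edges $e$ directed from $u$ to $v$, the value $t=2x_e$ maximizes $-|t-1|-(\alpha_u+\beta_v)t$ on $[0,2]$. This confines $\alpha_u+\beta_v$ to $[1,\infty)$, $[-1,1]$ or $(-\infty,-1]$, according as $x_e$ is $0$, $\frac12$ or $1$.

The orientation was arbitrary, so Lemma 1 applies. We obtain half-integer prices $y$ and a set $R\supseteq T$ of at most $5n$ edges such that, for $uv\notin R$,

$$\begin{aligned}
x_{uv}=0&\ \Longrightarrow\ y_u+y_v\ge1,\\
x_{uv}=\tfrac12&\ \Longrightarrow\ |y_u+y_v|\le1,\\
x_{uv}=1&\ \Longrightarrow\ y_u+y_v\le-1.
\end{aligned}\tag{2}$$

Put $r_v=\deg_Rv$. The vector $r$ is small.

**Step 2: predicting the forced edges.** Sort the nodes by $|y_v|$ and cut the list into consecutive blocks $U_1,U_2,U_3$ of size at most $\lceil n/3\rceil$. Choose half-integers $\tau_1\le\tau_2$ that weakly separate the values $|y_v|$ of these blocks. Call $v$ *near* if $\bigl||y_v|-\tau_i\bigr|\le1$ for some $i$.

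For each node, the string records its block, the sign of its price, and the two numbers $|y_v|-\tau_i$ clipped to $[-2,2]$. This takes $O(n)$ bits.

Suppose an edge joins different blocks or has a near endpoint. The records then identify an endpoint whose absolute price is at least that of the other. Predict 1 for the edge if this endpoint has negative price, and 0 otherwise. By (2), the prediction equals $x_e$ whenever $e\notin D\cup R$.

Write $s_{v,j}=D(v,U_j)$ and $s_v=\deg_Dv$. If $v$ is near, let $h(v)$ be an index $j$ maximizing $s_{v,j}$. Otherwise, let $h(v)$ be the index of its own block. Record $h$ in the string as well.

If $v$ is not near, (2) shows that every edge of $D$ from $v$ to another block lies in $R$. Thus, for every node,

$$1+s_v\le3(1+r_v)(1+s_{v,h(v)}).\tag{3}$$

Let $J=\{(v,j):j\ne h(v)\}$, and write $\pi(x')=(x'(v,U_j))_{(v,j)\in J}$. For $(v,j)\in J$, every edge from $v$ to $U_j$ has a prediction. Let $p_{v,j}$ be the sum of these predictions. Every $x'\in[0,1]^{E(H)}$ that agrees with $x$ outside $D$ satisfies

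$$|x'(v,U_j)-p_{v,j}|\le s_{v,j}+r_v.\tag{4}$$

**Step 3: moving to round numbers.** We show that the available freedom is comparable to the uncertainty in (4).

Two-color $U$ at random, and let $D_1$ be the set of bichromatic edges of $D\setminus T$. A binomial variable $Y$ with parameters $(s,\frac12)$ satisfies $\mathbb E[1/(1+Y)]\le2/(1+s)$. By Jensen's inequality, $\mathbb E\log(1+Y)\ge\log(1+s)-1$. Since the degree vector of $T$ is small, we can fix a coloring for which

$$\prod_{v,j}\bigl(1+D_1(v,U_j)\bigr)\ge2^{-O(n)}\prod_{v,j}(1+s_{v,j}).$$

Define the *split graph* on $U\times\{1,2,3\}$ as follows. An edge $uv$ of $H$, with $u\in U_i$ and $v\in U_j$, becomes an edge from $(u,j)$ to $(v,i)$. This graph is simple, and an edge set $A$ has degree $A(v,U_j)$ at $(v,j)$.

By Lemma 2, the subsets of $D_1$ have at least $2^{-O(n)}\prod_{v,j}(1+s_{v,j})$ degree vectors in the split graph. They have at most $\prod_v(1+s_v)$ degree vectors in $H$. The pigeonhole principle and (3) give a family $\mathcal A$ of subsets of $D_1$, with one common degree vector in $H$ and distinct degree vectors in the split graph, such that

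$$|\mathcal A|\ge2^{-O(n)}\prod_{(v,j)\in J}(1+s_{v,j}).\tag{5}$$

Their total degrees agree, so their images under $\pi$ are also distinct. Now set

$$\begin{aligned}
Z&=\{\delta\in[-1,1]^{D_1}:\ \delta(v,U)=0\text{ for all }v\},\\
B&=\{\pi(x+\delta/2)-p:\ \delta\in Z\}+[-\tfrac14,\tfrac14]^J,
\end{aligned}$$

where $\delta$ is extended by zero outside $D_1$.

Fix $A_0\in\mathcal A$. The differences $A-A_0$, for $A\in\mathcal A$, lie in $Z$ and give distinct half-integer points. The cubes around these points have disjoint interiors, so $\operatorname{vol}B\ge2^{-|J|}|\mathcal A|$.

By (4), the convex set $B$ lies in the box with half-widths $a_{v,j}=1+s_{v,j}+r_v$. By (5), $\prod_Ja_{v,j}/\operatorname{vol}B\le2^{O(n)}$.

Lemma 3 therefore gives an integer vector $\zeta=(m_i2^{k_i})_{i\in J}$ within distance 1 of $B$, whose multipliers $m_i$ cost $O(n)$ bits in total. Since $a_{v,j}\le(1+2b)(1+r_v)$, the exponents $k_i$ cost $O(n\log\lambda)$ bits. Append the multipliers and exponents to the string. Choose $\delta\in Z$ with

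$$\|\pi(x+\delta/2)-p-\zeta\|_\infty\le\tfrac54.\tag{6}$$

**Step 4: rounding.** Add to $Z$ the constraints that each sum from $v$ to $U_j$ lies between the floor and the ceiling of $\delta(v,U_j)$. Because $D_1$ is bipartite, the result is a circulation polytope with integer bounds. Its arcs run from $u$ to $(u,j)$, then along an edge to $(v,i)$, and then to $v$, where $u$ has the first color.

The polytope contains $\delta$, so it contains an integer point $\delta'$. Put $x'=x+\delta'/2$. This vector equals $\frac12$ on $T$, and $D(x')\subseteq D$. On each component of $D$, the entries of $\delta'$ sum to zero, so an even number of them are nonzero. Thus $x'$ is a half-solution.

While $D(x')\setminus T$ contains an even cycle of the split graph, round that cycle alternately to 0 and 1. This preserves every sum $x'(v,U_j)$. It removes an even number of edges from one component of $D(x')$, which remains connected by $T$.

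When no such cycle remains, every bipartite subgraph of $D(x')\setminus T$ in the split graph is a forest. Every graph has a bipartite subgraph containing at least half its edges, so $|D(x')\setminus T|\le6n$.

Each component of $D(x')$ has even degrees and an even number of edges. Round it alternately along an Euler tour. This produces a subgraph $F$ with degree vector $d$ and changes at most $7n$ edges.

Together with (6), these bounds show that $\pi(F)-p-\zeta$ is small. Appending it to the string determines $\pi(F)$. □

### 2.3 Edge weights

A second set of prices reduces weighted graphs to Lemma 4. On the edges that these prices make tight, the weight of a subgraph depends only on its degrees.

**Theorem 1.** *There is a polynomial-time decoder with the following property. Let $n\ge16$, and let $d$ be the degree vector of a subgraph of $G$, with entries at most $b$. Some maximum weight subgraph with degree vector $d$ follows a plan that the decoder computes from $G$, $w$, $b$ and a string of $O(n\log(W\lambda))$ bits.*

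*Proof.* Let $F^*$ have maximum weight among the subgraphs with degree vector $d$. Under any orientation, it is also optimal among the subgraphs with its in-degrees and out-degrees.

Transportation duality supplies the hypothesis of Lemma 1, with $I_e=(-\infty,w_e]$ for $e\in F^*$ and $I_e=[w_e,\infty)$ otherwise. We obtain half-integer prices $y$ such that, apart from at most $4n$ edges,

$$w_{uv}>y_u+y_v\ \Longrightarrow\ uv\in F^*,\qquad
w_{uv}<y_u+y_v\ \Longrightarrow\ uv\notin F^*.\tag{7}$$

Let $\mu$ be a median of the values $|y_v|$, chosen among those values. The $\lambda$ windows $[\tau-W,\tau+W]$, with $\tau=\mu+3Wi$ and $1\le i\le\lambda$, are disjoint. Choose one that contains $|y_v|$ for at most $n/\lambda$ nodes, and call its center $\tau_+$. Choose $\tau_-$ among the numbers $\mu-3Wi$ in the same way. Split $V$ into three parts:

$$V_-=\{v:|y_v|<\tau_-\},\qquad U=\{v:\tau_-\le|y_v|\le\tau_+\},\qquad V_+=\{v:|y_v|>\tau_+\}.$$

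Both $V_-$ and $V_+$ have at most $n/2$ nodes. Let $E_1$ and $E_2$ be the sets of edges inside them, and make these the homes of their nodes. Let $E_0$ contain the edges between different parts.

We first describe the degrees of $F^*\cap E_0$. For each node, record its part, the sign of its price, and whether it lies in one of the two chosen windows. For the at most $2n/\lambda$ nodes in the windows, write down the degree in $O(\lambda)$ bits.

For any other node $v$, each edge $uv\in E_0$ has $\bigl||y_u|-|y_v|\bigr|>W$. Unless it is an exception to (7), this edge belongs to $F^*$ exactly when its endpoint of larger absolute price has negative price. The parts identify that endpoint. The remaining degrees are therefore known up to a small vector, which we record. So far we have used $O(n)$ bits.

We next describe the sign of $w_{uv}-y_u-y_v$ for every edge inside $U$. Put $\sigma=\max(0,\tau_--W)$ and $y'_v=y_v-\sigma\operatorname{sign}(y_v)$.

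Replacing $y$ by $y'$ preserves these signs. This is clear if $\sigma=0$. Otherwise, sums of prices of opposite sign are unchanged, while sums of prices of equal sign keep their sign and have magnitude at least $2W$. On $U$ we have $|y'_v|\le W+6W\lambda$, so recording $y'$ there takes $O(n\log(W\lambda))$ bits.

The decoder now knows the graph $H$ of edges inside $U$ with $w_{uv}=y_u+y_v$. Apply Lemma 4 to $H$ and the degree vector of $F^*\cap H$, and append its string. Replace $F^*\cap H$ by the subgraph that the lemma provides, and call the result $F$. Every $A\subseteq H$ has weight $\sum_vy_v\deg_Av$, so $F$ has the same degrees and the same weight as $F^*$.

Let $E_3,\dots,E_8$ be the six sets of edges of $G$ between $U_i$ and $U_j$, for $i\le j$. Each has at most $2\lceil n/3\rceil\le3n/4$ endpoints. The home of $v\in U_i$ is the class joining $U_i$ to $U_{h(v)}$.

It remains to describe $F(v,U_j)$ for $j\ne h(v)$. The contribution of $H$ is given by Lemma 4. The contribution of the other edges is given by (7), up to one more small vector. □

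### 2.4 Computational cost and generalized methods

The algorithm tries every string of the length allowed by Theorem 1 and discards those that do not decode to a plan. For each plan, it solves the b-matching on $E_0$ and recursively solves the other eight subproblems. It returns the best union found, or reports that no subgraph has finite score. Instances with fewer than 16 nodes are solved exhaustively.

**Theorem 2.** *For arbitrary degree potentials, a maximizer of (1) can be found deterministically in time $O^*\bigl((W\lambda)^{O(n)}\bigr)$ and polynomial space.*

*Proof.* Suppose the optimum is finite, and apply Theorem 1 to the degree vector of a maximizer. The subgraph it provides has the same potential terms and at least the same weight, so it is also a maximizer. Its plan is among those tried. By induction, the algorithm finds a best subgraph following that plan.

For some constant $C$, the running time satisfies

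$$t(n)\le(W\lambda)^{Cn}\bigl(8\,t(\lfloor3n/4\rfloor)+O^*(1)\bigr).$$

The depth is $O(\log n)$ and the exponents form a geometric series, so $t(n)=O^*((W\lambda)^{4Cn})$. Each level stores only one string, one plan and a constant number of subgraphs. □

Setting all weights to zero solves the general factor problem and degree sequence optimization in time $O^*((\log n)^{O(n)})$. Setting them all to $1$ or all to $-1$ finds a largest or smallest general factor within the same bound. If no permitted degree exceeds $b$, the bound improves to $O^*(\lambda^{O(n)})$, compared with $O^*((b+1)^n)$ for enumeration.

## 3 Lower Bound

We now show that the dependence on $W$ is necessary. By the sparsification lemma [10], ETH implies that, for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O^*(2^{\varepsilon m})$.

Fix $q=4^\kappa$, where $\kappa\ge1$ and $q^3\le m$. We will encode a formula using weights in $[q]=\{1,\dots,q\}$ and only $O(m/\log q)$ nodes. The difficulty is that a typical node must store $\Omega(\log q)$ bits, although it shares at most one edge with any other node.

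### 3.1 Threshold nodes and tests

Consider a node of degree $\Delta$ whose edge weights lie in $[q]$, with each value occurring at least once. Let $M(k)$ be the sum of its $k$ largest weights. Let $k_i$ count its edges of weight greater than $q-i$, so that $0=k_0<\dots<k_q=\Delta$. We make it a *threshold node* by giving it the potential

$$\psi(k)=-M(k)-\frac{(k-k_i)(k_{i+1}-k)}{\Delta}\qquad(k_i\le k\le k_{i+1}).\tag{8}$$

This potential is convex. Between breakpoints, its second difference is $2/\Delta$. At an interior breakpoint, the first term contributes 1 and the second contributes more than $-1$.

The weight of the node's selected edges plus its potential is at most zero. Equality holds exactly when it selects the edges of weight greater than $q-i$, and no others, for some $i\in\{0,\dots,q\}$.

A *token* $t$ is a pair of threshold nodes. When both attain equality, we describe their states by $a_t\in\{0,\dots,q\}$ and $c_t\in\{1,\dots,q+1\}$:

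- At the first node, an edge of weight $q+1-u$ has indicator $\mathbf 1[a_t\ge u]$.
- At the second node, an edge of weight $u$ has indicator $\mathbf 1[c_t\le u]$.

A *test* requires a sum of such indicators to equal an integer $z$, and uses each threshold node at most once. We implement it by a new node with one edge for each indicator and the Gaussian potential $-(k-z)^2$.

The resulting graph is simple and bipartite. Its score is never positive, and its optimum is zero exactly when some choice of states passes all the tests.

To reduce the number of tests, we use a theorem of Lindström [14], in the form stated in [1, Theorem 8]. One can construct, in time polynomial in $q$, a family of $O(q/\log q)$ subsets of $[q]$ whose subset sums distinguish all vectors in $\{0,\dots,5\}^q$. Hence an integer vector with entries in $[-5,5]$ is zero whenever all these sums vanish.

Given at most $q$ tests on disjoint sets of threshold nodes, we *compress* them by keeping only the $O(q/\log q)$ sums prescribed by this family. Each sum is again a test. The original tests imply the compressed ones. The converse holds whenever the two sides of each original test differ by at most 5.

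### 3.2 Encoding a formula

First convert the formula into Boolean linear equations. For each occurrence of a variable, introduce unknowns $\xi,\bar\xi$ with $\xi+\bar\xi=1$. Link consecutive occurrences of the same variable by $\bar\xi+\xi'=1$. For each clause, require its three literals and two new slack unknowns to sum to 3.

This system is solvable exactly when the formula is satisfiable. It has at most $8m$ unknowns and $7m$ equations. Each equation has at most five unknowns, and each unknown occurs in at most three equations.

Greedily color the unknowns with 13 colors so that unknowns in a common equation have different colors. Cut each color class into *panels* of $q\kappa$ unknowns, padding with unused unknowns. There are $O(m/(q\kappa))$ panels. Regard each panel as $q$ positions, each holding a word of $\kappa$ bits.

For every panel, guess the multiset of its $q$ words. There are $\sqrt q$ possible words and hence at most $(q+1)^{\sqrt q}$ multisets. Over all panels, there are $2^{O(m/\sqrt q)}$ guesses. We build one instance for each guess.

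Give each panel $q$ tokens, numbered $0,\dots,q-1$, and distribute the guessed words $P_t$ among them. The states of a token will specify the position of its word. There are three kinds of tests.

**Permutation tests.** For each panel and each $u\in[q]$, require

$$\sum_t\mathbf 1[a_t\ge u]=q+1-u,\qquad\sum_t\mathbf 1[c_t\le u]=u.\tag{9}$$

These tests also ensure that every weight occurs at every threshold node.

**Agreement tests.** For each panel, each $u\in[q-1]$ and each $j\in[2\kappa]$, require

$$\sum_{t:\ \text{bit }j\text{ of }t\text{ is }1}\bigl(\mathbf 1[a_t\ge u+1]+\mathbf 1[c_t\le u]-1\bigr)=0.\tag{10}$$

Divide the panels into batches of $q$, with one possibly smaller batch. For each fixed pair $(u,j)$, compress these tests within each batch.

**Formula tests.** Represent bit $j$ at position $u$ of a panel by

$$\sum_{t:\ \text{bit }j\text{ of }P_t\text{ is }1}\bigl(\mathbf 1[a_t\ge u]+\mathbf 1[c_t\le u]-1\bigr).\tag{11}$$

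Substituting (11) into a Boolean equation gives a test, because the unknowns of that equation lie in different panels.

An equation shares a panel with at most $15q\kappa$ other equations. Greedy coloring, followed by cutting the color classes, divides the equations into $O(m/q+q\kappa)$ groups. Each group has at most $q$ equations, and these use pairwise disjoint sets of panels. Compress each group.

### 3.3 Results

**Lemma 5.** *The formula is satisfiable if and only if one of the constructed instances has optimum zero. For an absolute constant $C$, there are at most $2^{Cm/\sqrt q}$ instances, each with at most $Cm/\log q$ nodes and maximum degree at most $Cq^2$.*

*Proof.* Given a solution of the Boolean system, take the guess that matches its words. In each panel, assign the tokens bijectively to positions holding their words. Let $a_t=c_t$ be the position of $t$. Then (9) and (10) hold, and (11) equals the intended bit. All tests pass.

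Conversely, suppose all tests of an instance pass. By (9), the maps $a$ and $c$ are bijections from the tokens of each panel to $[q]$. The left side of (10) equals

$$\sum_{t:\ \text{bit }j\text{ of }t\text{ is }1}\bigl(\mathbf 1[c_t\le u]-\mathbf 1[a_t\le u]\bigr).$$

Suppose inductively that $a^{-1}$ and $c^{-1}$ agree at all positions below $u$, in every panel. This sum is then the difference between bit $j$ of $c^{-1}(u)$ and bit $j$ of $a^{-1}(u)$. It lies in $\{-1,0,1\}$, so the compressed tests force it to vanish. This holds for every $j$, so the inverses agree at $u$. Agreement at the last position is automatic, and thus $a=c$.

Expression (11) is now bit $j$ of the word $P_{a^{-1}(u)}$, so it is Boolean. The two sides of each Boolean equation therefore differ by at most 5. The compressed formula tests force all the equations to hold.

The instances were counted above. Tokens and permutation tests use $4q$ nodes per panel. Agreement tests use $O(q^2)$ nodes per batch, and formula tests use $O(q/\kappa)$ nodes per group. The total is $O(m/\kappa+q^2)$, which is $O(m/\log q)$ because $q^3\le m$.

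A test node is adjacent to threshold nodes of at most $5q$ panels, so its degree is at most $10q^2$. A threshold node meets $q$ permutation tests and $O(q^2)$ agreement tests. It also meets the tests of at most $3q\kappa$ formula groups. Its degree is therefore $O(q^2)$. □

**Theorem 3.** *Assume ETH. There are constants $\gamma>0$ and $K_0$ with the following property. Let $K$ be a polynomial-time computable integer function such that $K_0\le K(n)\le n$ and $K(n)\le K(n+1)\le2K(n)$ for all large $n$. Then no algorithm maximizes (1) in time $O^*(K(n)^{\gamma n})$ on all $n$-node instances with weights in $[K(n)]$ and maximum degree at most $K(n)$.*

*This holds even for bipartite graphs with concave quadratic potentials on one side and convex potentials on the other.*

*Proof.* Given a formula with $m$ clauses, where $m$ is large, take the least $n$ with $n\log K(n)\ge8Cm$. The growth condition gives $n\log K(n)\le32Cm$.

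Let $q$ be the largest power of 4 not exceeding $K(n)^{1/4}$. Then $q^3\le n^{3/4}\le m$ for large $m$. If $K_0$ is large enough, we also have $q\ge K(n)^{1/8}$ and $Cq^2\le K(n)$.

The instances of Lemma 5 therefore have at most $n$ nodes and satisfy the weight and degree bounds. Pad them with isolated nodes. They can be generated in polynomial time each, so the supposed algorithm would decide the formula in time

$$O^*\bigl(2^{Cm/\sqrt q+32\gamma Cm}\bigr).$$

For large $K_0$ and small $\gamma$, the exponent is less than $\varepsilon m$. This contradicts ETH. □

Combining Theorems 2 and 3 with enumeration of degree sequences gives the following.

**Corollary 1.** *Assume ETH. Suppose that $W=W(n)$ and $b=b(n)$ satisfy $W\ge\log b$, and that $K=\min(W,b)$ satisfies the conditions of Theorem 3. Then exact MAP estimation with arbitrary degree priors has worst-case time complexity $2^{\Theta(n\log\min(W,b))}$, up to factors polynomial in the input length.*

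## 4 Discussion

For finely graded edge weights, trying every degree sequence is optimal under ETH, up to a constant factor in the exponent. This is already true in the bipartite recommendation model of [9] if one side keeps Gaussian degree priors and the other receives log-convex priors. For coarse weights, almost all of that enumeration can be avoided, however irregular the priors are. We have not optimized the constants, and we make no claim about practical running times.

The bounds do not match for very small $W$. In particular, we have not determined whether the general factor problem can be solved in time $2^{O(n)}$. In Lemma 4, everything except the exponents $k_i$ fits in $O(n)$ bits. A way to choose those exponents with a description of linear length would give a single-exponential algorithm for unweighted instances.

## References

[1] M. Bonamy, Ł. Kowalik, M. Pilipczuk, A. Socała, and M. Wrochna. Tight lower bounds for the complexity of multicoloring. arXiv:1607.03432, 2016.

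[2] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

[3] G. Cornuéjols. General factors of graphs. *J. Combin. Theory Ser. B*, 45(2), 1988.

[4] M. Cygan, F. Fomin, A. Golovnev, A. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *J. ACM*, 64(3), 2017.

[5] G. Deza and S. Onn. Optimization over degree sequences of graphs. arXiv:1908.09278, 2019.

[6] S. Dudycz and K. Paluch. Optimal general matchings. arXiv:1706.07418v3, 2021.

[7] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25, 2001.

[8] Y. Gurevich and S. Shelah. Expected computation time for Hamiltonian path problem. *SIAM J. Comput.*, 16(3), 1987.

[9] B. Huang and T. Jebara. Exact graph structure estimation with degree priors. In *International Conference on Machine Learning and Applications*, 2009.

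[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

[11] D. Kleitman and K. Winston. Forests and score vectors. *Combinatorica*, 1, 1981.

[12] Y. Kobayashi. Optimal general factor problem and jump system intersection. *Math. Program.*, 210, 2025.

[13] A. Kostochka. The number of spanning trees in graphs with a given degree sequence. *Random Structures & Algorithms*, 6, 1995.

[14] B. Lindström. On a combinatorial problem in number theory. *Canad. Math. Bull.*, 8, 1965.

[15] L. Lovász. The factorization of graphs. II. *Acta Math. Acad. Sci. Hungar.*, 23, 1972.

[16] D. Marx, G. S. Sankar, and P. Schepper. Degrees and gaps: Tight complexity results of general factor problems parameterized by treewidth and cutwidth. In *ICALP*, 2021. arXiv:2105.08980.

[17] S. Onn. Concave degree sequence optimization. arXiv:2612.26634, 2026.

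[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[19] S. Shao and C. Xu. Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection. arXiv:2612.45404.

## Appendix A

*Proof of Lemma 1.* For an orientation $o$, the conditions $\alpha_u+\beta_v\in I_e$ form a feasible system of difference constraints in the variables $\alpha_v$ and $-\beta_v$.

This system has a coordinatewise greatest nonpositive solution. It is given by shortest-path distances from an added root, joined to every variable by an arc of length zero. In particular, it is integral.

Fix a shortest-path tree, and let $S(o)$ be the set of edges whose constraints the tree uses. Then $|S(o)|\le2n$. Removing the constraints of an edge outside $S(o)$ leaves the greatest nonpositive solution unchanged.

Let $o^e$ be $o$ with $e=uv$ reversed. If $e\notin S(o)\cup S(o^e)$, the solutions for $o$ and $o^e$ both equal the solution of their common system without $e$. The solution for $o$ then satisfies

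$$\alpha_u+\beta_v\in I_e\qquad\text{and}\qquad\alpha_v+\beta_u\in I_e.$$

Consequently, $y=(\alpha+\beta)/2$ satisfies $y_u+y_v\in I_e$.

Choose $o$ uniformly at random. Each $o^e$ is also uniform, so the expected number of edges that fail is at most

$$\sum_e\bigl(\Pr[e\in S(o)]+\Pr[e\in S(o^e)]\bigr)=2\,\mathbb E|S(o)|\le4n.$$

Some orientation has no more failures than this. □

*Proof of Lemma 2.* A finite list of real vectors has at least as many distinct subset sums as linearly independent sublists. We prove this by induction, the case of a list with no nonzero vector being trivial.

Remove a nonzero vector $z$, and let $S$ be the set of subset sums of the remaining vectors. Passing from $S$ to $S\cup(S+z)$ adds at least one point on every line parallel to $z$ that meets $S$. By induction, $|S|$ is at least the number of independent sublists avoiding $z$. By induction in the quotient by $z$, the number of these lines is at least the number of independent sublists containing $z$. This proves the assertion.

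The degree vectors of subgraphs of $X$ are the subset sums of its edge incidence vectors. The incidence vectors of a forest are independent, so it suffices to count forests.

Order the nodes, and let $f_v$ be the number of neighbors preceding $v$. Let each node choose either nothing or one edge to a preceding neighbor. These choices give $\prod_v(1+f_v)$ distinct forests.

Since $X$ is simple, a uniformly random order makes $f_v$ uniform on $\{0,\dots,\deg_Xv\}$. With $k=1+\deg_Xv$, we have

$$\mathbb E\log(1+f_v)=\frac{\log k!}{k}\ge\log\frac k3.$$

Some order therefore gives the claimed number of forests. □

*Proof of Lemma 3.* We fix coordinates one at a time. Let $V_i$ be the $(N-i)$-dimensional volume of the section of $B$ that remains after $i$ coordinates are fixed. Thus $V_0=\operatorname{vol}B$, and a point has zero-dimensional volume 1.

At step $i$, let $g(t)$ be the section volume obtained by setting the next coordinate to $t$. By the Brunn–Minkowski inequality, $g$ is log-concave. Let $g_*$ be its maximum, and let $L_i>0$ be the length of the closed interval $\{g\ge g_*/2\}$.

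For $s\ge1$, log-concavity implies that $\{g\ge2^{-s}g_*\}$ has length at most $sL_i$. Hence

$$V_{i-1}=\int g\le\sum_{s\ge1}2^{-s}g_*\,sL_i=2g_*L_i.$$

Put $k_i=\lfloor\log L_i\rfloor$. The interval $\{g\ge g_*/2\}$ contains a multiple $m_i2^{k_i}$, and we fix the coordinate to this value. Then

$$V_i\ge\frac{V_{i-1}}{4L_i}.$$

Since $V_N=1$, we obtain $\prod_iL_i\ge4^{-N}\operatorname{vol}B$. Also, $L_i\le2a_i$ and $|m_i|\le2a_i/L_i$, so $1+|m_i|\le4a_i/L_i$. Multiplying these inequalities gives the stated bound, and $L_i\le2a_i$ gives $k_i\le\log(2a_i)$.

Finally, whenever $k_i<0$, round that coordinate toward zero and represent the result with exponent 0. This moves the coordinate by less than 1 and does not increase $|m_i|$. □
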